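# Conditional Correctness in List Decoding: Soft Decisions, Fixed Linear Codes and the True Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ranks at which a maximum likelihood list decoder finds its entries indicate how far the first entry can be trusted. Struss, Médard and Duffy identified a decision function of these ranks that gives the exponential behavior of the probability of correctness, for hard decisions and on average over an unstructured random codebook. We extend their theorem to soft decisions, to fixed linear codes, and to the true posterior, in which the code is known.

Fix a rate in $(0,1)$. For all but an exponentially small fraction of binary linear codes of length $n$, the following holds simultaneously for every vector of finite log-likelihood ratios. The true log-odds of the first entry differ from the Soft-Output GRAND estimate for a list of two by at most $t$ plus the sum of the $t$ largest reliabilities, where $t=O(\sqrt{n\log n})$. Errors of order $\sqrt n$ do occur, and the reliability term cannot be dropped. When that term is $o(n)$, two ranks therefore give the exponent of the true odds, and no later entry can rescue a first entry whose own estimate is exponentially small.

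For memoryless channels, we compute the decision function along any sequence of outputs whose empirical reliability distribution has a limit other than the point mass at zero. For unstructured random codebooks, we show that the true posterior also follows the decision function when one conditions on the ranks of two or more entries, including ranks in the rescue region.

## I. Introduction

Let a codeword $X^n$, drawn uniformly from a codebook $\mathcal C_n\subset\mathbb F_2^n$ of size $2^k$, be sent over a channel with transition probabilities or densities $W(y^n|x)$. The output may be hard or soft. What it says about the input is contained in the *likelihood law*
$$p(x)=\frac{W(y^n|x)}{\sum_{x'\in\mathbb F_2^n}W(y^n|x')},\qquad x\in\mathbb F_2^n .$$
Rank the words in non-increasing order of $p$, and let $p_{(q)}$ be the value of $p$ at rank $q$. Let $Q_1<Q_2<\cdots$ be the ranks of the codewords, and put $b_j=p_{(Q_j)}$. A maximum likelihood (ML) list decoder returns the codewords of ranks $Q_1,\dots,Q_L$. Given the output and the code, its first entry is correct with probability
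$$\Pi=\frac{b_1}{b_1+D},\qquad D=\sum_{j=2}^{2^k}b_j . \tag{1}$$
We call $\Pi$ the *true posterior*.

The sum in eq. (1) runs over the whole code. Forney [2] keeps only the terms in the list. Soft-Output Guessing Random Additive Noise Decoding (SOGRAND) [3] adds an estimate of the others. With $T(q)=\sum_{i>q}p_{(i)}$, it reports
$$S_L=\frac{b_1}{b_1+D_L},\qquad D_L=\sum_{j=2}^Lb_j+\mu_L,\qquad \mu_L=\frac{2^k-L}{2^n-Q_L}\,T(Q_L). \tag{2}$$
Writing $\operatorname{logit}u=\log\frac{u}{1-u}$, the error of the reported log-odds is
$$\operatorname{logit}\Pi-\operatorname{logit}S_L=\log(D_L/D). \tag{3}$$

Struss, Médard and Duffy [1] proved that, for a uniformly random codebook, $S_L$ is the probability of correctness given the ranks. Their main theorem [1, Proposition 2] concerns hard-decision additive noise with a smooth Rényi entropy rate, a fixed $L$, $k=\lfloor nR\rfloor$ and $Q_j=2^{\lfloor ny_j\rfloor}$. Let $\phi(y)$ be the exponential decay rate of $p$ at rank $2^{ny}$, and let
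$$J(y)=\inf_{y\le x<1}\{\phi(x)-x\}.$$
The theorem identifies the exponent of the odds $S_L/(1-S_L)$ as the *decision function*
$$\begin{aligned}\Delta(y_1)&=1-R+J(y_1)-\phi(y_1) &&\text{for }L=1,\\ \Delta(y_1,y_2,y_L)&=\min\{\phi(y_2),\,1-R+J(y_L)\}-\phi(y_1)&&\text{for }L\ge2 .\end{aligned} \tag{4}$$
A late entry is said to *rescue* the first when $\Delta(y_1)<0<\Delta(y_1,y_2,y_L)$.

That theorem describes an average over unstructured codes. A receiver has one code, usually linear, and usually has soft information. For linear codes, the evidence in [1] that $S_L$ is close to $\Pi$ is numerical. The large-blocklength analysis for a fixed realization of the soft information is left open there.

In this work we address both points. Our main result, Theorem 1, states that almost every binary linear code of rate $R$ satisfies
$$\big|\operatorname{logit}\Pi-\operatorname{logit}S_L\big|\le t+\omega_t,\qquad t=O\big(\sqrt{n\log n}\big),$$
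for all $2\le L\le2^{k-1}$ and for every memoryless channel output with finite log-likelihood ratios. Here $\omega_t$ is the sum of the $t$ largest reliabilities. Nothing is averaged, and the output may be chosen with knowledge of the code. The theorem also covers any prescribed additive noise with memory and full support, with a corresponding definition of $\omega_t$.

If $\omega_t=o(n)$, the two log-odds have the same exponent. This is so for all outputs of the binary symmetric channel (BSC), and for all Gaussian channel outputs of energy $O(n)$. Corollary 2 then shows that eq. (4) gives the exponent of the true odds, that its dependence on the last rank disappears, and that these codes never produce ranks in the rescue region.

The reason that two entries suffice is as follows. The sum $D$ has a contribution from ranks beyond $2^{n-k}$, where codewords are numerous and their mass is predictable. It also has a contribution from earlier ranks. The latter is unpredictable, but it has subexponentially many terms, and none exceeds $b_2$.

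Section II discusses earlier work. Section III compares $\Pi$ with $S_L$ for unstructured codebooks. Section IV derives the decision function without smoothness assumptions and evaluates it for soft decisions. Section V proves the results for linear codes and examines their sharpness. Section VI concludes.

Throughout, logarithms are to base 2, $h$ is the binary entropy function, and $\rho=2^{k-n}$.

## II. Background

GRAND was introduced in [4], and its analysis rests on the large deviation principle for guesswork [5]. For memoryless sources, the rate function can be described through tilted distributions [6], and we use the same device in Lemma 2. A large deviation principle that holds for each realization of the soft information is known for the Linear Reliability Channel [7], whose sorted reliabilities are deterministic.

Razeghi [8] proved variance and concentration bounds for the SOGRAND estimate of the unlisted mass under the random codebook model. They depend on the effective support size of the unqueried tail. Our Proposition 1 is a variant that measures the error relative to $D_L$, which removes all dependence on the channel. Corrections to the soft output that use parity constraints are studied in [9]. Tavakoli [10] studies the exponent of the mass of one coset of a random linear code on the BSC.

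Results that hold for all cosets go back to Blinovskii's work on covering [11]. That a random linear code meets all translates of one large set about equally often is the subject of [12]–[15]. The closest of these to Section V is the work of Doron et al. [14], which also treats large families of Fourier-pseudorandom tests.

Soft information requires the family of all weighted Hamming balls, for which such a statement is false. Every linear code of rate $R$ has a nonzero dual word of weight at most $k/2+O(\log n)$. Fixing those coordinates so as to violate the check gives a subcube that is exponentially larger than $2^{n-k}$ and contains no codeword. Lemma 4 therefore counts codewords in a small neighborhood of each set.

The proof of that lemma combines three known techniques: the count of independent tuples of Zyablov and Pinsker [16], spectral concentration as in Alon and Milman [17], and the squaring of the uncovered fraction used in [11], [12]. The reduction to a small family of balls is Dyer's rounding of knapsack constraints [18]. The first example in Proposition 3 is related to the large lists that random linear codes need under erasures [19].

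## III. Soft Output for Random Codebooks

In this section the codebook is a uniformly random $2^k$-element subset of $\mathbb F_2^n$, as in [1]. The channel is arbitrary, and ties in the ranking are broken by a rule that depends only on the output. We show that, once two entries are known, $\Pi$ is concentrated around $S_L$ on the log-odds scale.

**Proposition 1.** *Fix an output $y^n$, a list size $2\le L<2^k$, and ranks $q_1<\dots<q_L\le2^n-2^k+L$ with $p_{(q_2)}>0$. For every $K>1$,*
$$P\Big(\big|\operatorname{logit}\Pi-\operatorname{logit}S_L\big|\ge\log K\ \Big|\ Y^n=y^n,\,Q_1=q_1,\dots,Q_L=q_L\Big)\le2\exp\Big(-\frac{(L-1)(K-1)^2}{4K}\Big).$$

*Proof.* Let $P_0$ be the uniform law on codebooks having the given first $L$ ranks. Under $P_0$, the other ranks are sampled without replacement from $\{q_L+1,\dots,2^n\}$. Hence $Z=\sum_{j>L}b_j$ has mean $\mu_L$, and $D-D_L=Z-\mu_L$.

By Bayes' rule, observing $y^n$ weights each codebook by its total likelihood $b_1+D$. The conditional law in the statement therefore has density
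$$f=\frac{b_1+D}{b_1+D_L}$$
with respect to $P_0$. In particular the conditional mean of $\Pi$ is $S_L$, as in [1, Proposition 1].

If $\mu_L=0$, then $D=D_L$, so assume $\mu_L>0$. The terms of $Z$ lie in $[0,b_L]$. By [20, Theorem 4], the expectation of a continuous convex function of $Z$ does not decrease if the sample is instead drawn with replacement. Thus $\operatorname{Var}_0Z\le b_L\mu_L$, and the Chernoff bounds hold:
$$P_0(Z\ge\mu_L+u)\le e^{-u^2/(2b_L(\mu_L+u/3))},\qquad P_0(Z\le\mu_L-u)\le e^{-u^2/(2b_L\mu_L)}.$$

We have $\mu_L\le D_L$ and $(L-1)b_L\le\min\{D,D_L\}$. Put $E=(L-1)(K-1)^2/(2K)$. Taking $u=(K-1)D_L$ in the first bound gives $P_0(D\ge KD_L)\le e^{-E}$. The event $D\le D_L/K$ is empty unless $(L-1)b_L\le D_L/K$. In that case, taking $u=(1-1/K)D_L$ in the second bound shows that it too has probability at most $e^{-E}$.

Finally, $\mathbb E_0f^2\le1+b_L\mu_L/D_L^2\le2$. By the Cauchy–Schwarz inequality, the probability in the statement is at most $(2\cdot2e^{-E})^{1/2}$. ∎

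## IV. Shannon Theory

From now on $R\in(0,1)$ is fixed and $k=\lfloor nR\rfloor$. We consider a deterministic sequence of outputs, with likelihood laws $p_n$, and put
$$\phi_n(y)=-\frac1n\log p_{n,(\lceil2^{ny}\rceil)}.$$

**Definition 1.** The sequence $p_n$ has *profile* $\phi$, where $\phi\colon[0,1)\to[0,\infty]$ is non-decreasing, if $\phi_n(y)\to\phi(y)$ at every continuity point of $\phi$. A point $y\in[0,1)$ is *regular* if $\phi$ is continuous and finite there.

By Helly's selection theorem, every sequence of laws has a subsequence with a profile. No convexity or differentiability is required.

**Lemma 1.** *If $p_n$ has profile $\phi$ and $\frac1n\log q_n$ tends to a regular point $y$, then $-\frac1n\log p_{n,(q_n)}\to\phi(y)$ and $-\frac1n\log T(q_n)\to J(y)$.*

*Proof.* Continuity points are dense, so the first limit follows by monotonicity.

For a continuity point $x>y$, we have
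$$T(q_n)\ge(\lceil2^{nx}\rceil-q_n)\,2^{-n\phi_n(x)}.$$
Hence $\limsup-\frac1n\log T(q_n)\le\phi(x)-x$. The infimum over these $x$ is $J(y)$, as one sees by approaching $y$ from the right and any larger point from the left.

For the converse, choose continuity points $y=x_0<\dots<x_m$ and put $x_{m+1}=1$, with all gaps at most $\epsilon$. Split the tail at the ranks $\lceil2^{nx_i}\rceil$, $1\le i\le m$. The $i$-th piece has at most $\lceil2^{nx_{i+1}}\rceil$ terms. Each is at most $p_{n,(q_n)}$ if $i=0$, and at most $2^{-n\phi_n(x_i)}$ otherwise. Therefore
$$\liminf-\tfrac1n\log T(q_n)\ge\min_i\{\phi(x_i)-x_{i+1}\}\ge J(y)-\epsilon .\qquad∎$$

For a memoryless channel with finite log-likelihood ratios, the likelihood law is a *product law*,
$$p(x)=p_{(1)}\,2^{-\sum_{i:\,x_i\ne\bar x_i}\ell_i}, \tag{5}$$
where $\bar x$ is the hard decision and $\ell_i\in[0,\infty)$ are the reliabilities.

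Let $\nu\ne\delta_0$ be a probability measure on $[0,\infty)$. For $\beta>0$, put $\pi_\beta(\ell)=1/(1+2^{\beta\ell})$ and
$$\eta(\beta)=\int h(\pi_\beta(\ell))\,d\nu,\qquad\varphi(\beta)=\int\big[\log(1+2^{-\ell})+\ell\,\pi_\beta(\ell)\big]\,d\nu .$$
Both functions are continuous and strictly decreasing. As $\beta$ runs from $0$ to $\infty$, $\eta$ runs from $1$ to $\gamma=\nu(\{0\})$, and $\varphi$ decreases to $H_{\min}=\int\log(1+2^{-\ell})\,d\nu$. Let $H=\eta(1)=\varphi(1)$, and define
$$\phi_\nu(y)=H_{\min}\ \text{ for }y\le\gamma,\qquad\phi_\nu(\eta(\beta))=\varphi(\beta)\ \text{ for }\beta>0. \tag{6}$$
This function is continuous on $[0,1)$ and strictly increasing on $[\gamma,1)$.

**Lemma 2.** *Let $p_n$ be product laws whose empirical reliability distributions converge weakly to $\nu\neq\delta_0$. Then $p_n$ has profile $\phi_\nu$. Moreover, $J(y)=0$ for $y\le H$, and $J(y)=\phi_\nu(y)-y$ for $y\ge H$.*

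*Proof.* Fix $\beta>0$. Let $\psi_n=\frac1n\log\sum_xp_n(x)^\beta$, and let $\tilde p=2^{-n\psi_n}p_n^\beta$. Under $\tilde p$, the bits of $\bar x$ are flipped independently with probabilities $\pi_\beta(\ell_i)$.

The integrands defining $\eta$ and $\varphi$ are bounded and continuous. So the entropy of $\tilde p$ is $n\eta(\beta)+o(n)$, and the mean of $\xi=-\frac1n\log p_n(x)$ under $\tilde p$ tends to $\varphi(\beta)$. The variance of $\xi$ is at most $\frac1n\sup_\ell\ell^22^{-\beta\ell}$. Averaging the identity $-\frac1n\log\tilde p=\beta\xi+\psi_n$ gives $\psi_n\to\eta(\beta)-\beta\varphi(\beta)$.

Since $q\,p_{n,(q)}^\beta\le2^{n\psi_n}$ for every $q$,
$$\liminf\phi_n(y)\ge\varphi(\beta)+\frac{y-\eta(\beta)}{\beta}. \tag{7}$$
Together with $\phi_n(y)\ge\phi_n(0)\to H_{\min}$, this gives $\liminf\phi_n(y)\ge\phi_\nu(y)$.

By Chebyshev's inequality, the words with $|\xi-\varphi(\beta)|\le\epsilon$ have $\tilde p$-mass tending to one. Each has mass at most $2^{-n(\eta(\beta)-\beta\epsilon-o(1))}$, so there are at least $2^{n(\eta(\beta)-\beta\epsilon-o(1))}$ of them. Letting $\epsilon\to0$ gives $\limsup\phi_n(y)\le\varphi(\beta)$ for $y<\eta(\beta)$. Letting $\eta(\beta)$ decrease to $\max\{y,\gamma\}$ proves the first claim.

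By eq. (7) and monotonicity, $\phi_\nu$ has a supporting line at every point, so it is convex. The case $\beta=1$ shows that $\phi_\nu(y)-y\ge0$, with equality at $H$. The formula for $J$ follows. ∎

### Results

**Proposition 2.** *Let $p_n$ have profile $\phi$. Let either $L=1$, or $L=L_n\ge2$ with $\log L=o(n)$. Consider ranks $q_1<\dots<q_L$ such that $\frac1n\log q_j$ tends to a regular point $y_j$ for $j=1$ and, if $L\ge2$, for $j=2$ and $j=L$. Let $\Delta$ be given by eq. (4).*

1. *The expression in eq. (2), evaluated at these ranks, satisfies $\frac1n\operatorname{logit}S_L\to\Delta$.*
2. *In the model of Section III with $L\ge2$, for every $\epsilon>0$ and all large $n$,*
$$P\Big(\big|\tfrac1n\operatorname{logit}\Pi-\Delta\big|>\epsilon\ \Big|\ Y^n=y^n,\,Q_1=q_1,\dots,Q_L=q_L\Big)\le2\exp\big(-2^{\epsilon n/2}/16\big).$$

*Proof.* By Lemma 1, $b_1=2^{-n\phi(y_1)+o(n)}$ and $\mu_L=2^{-n(1-R+J(y_L))+o(n)}$. For $L\ge2$, the sum $\sum_{j=2}^Lb_j$ lies between $b_2$ and $Lb_2$, so it equals $2^{-n\phi(y_2)+o(n)}$. As $\operatorname{logit}S_L=\log(b_1/D_L)$, the first part follows. For the second, apply Proposition 1 with $K=2^{\epsilon n/2}$, noting that $(K-1)^2/(4K)\ge K/16$ for $K\ge2$. ∎

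Under the assumptions of [1], the profile is $\phi(y)=I^N(y)+y$, where $I^N$ is the guesswork rate function, and the values $y_j$ allowed there are regular [1, Lemmas 2 and 3]. The first part thus contains [1, Proposition 2]. The second part replaces its conditional mean by the true posterior. Lemma 2 also yields the soft-decision counterparts of the two thresholds in [1].

**Corollary 1.** *In the setting of Lemma 2, assume $H_{\min}<1-R$. Let $y^*=1-R$ if $H\le1-R$, and otherwise let $y^*$ be the solution of $\phi_\nu(y^*)=1-R$. Then $\Delta(y_1)$ is positive for $y_1<y^*$ and negative for $y_1>y^*$. For $y_1>y^*$, some $y_2\in(y_1,1)$ gives $\Delta(y_1,y_2,y_2)>0$ if and only if*
$$\phi_\nu(y_1)<\int\big[\log(1+2^{-\ell})+\ell/2\big]\,d\nu-R .$$

*Proof.* By Lemma 2, $\Delta(y_1)$ equals $1-R-\phi_\nu(y_1)$ for $y_1\le H$, and $1-R-y_1$ for $y_1\ge H$. This gives the first claim. Since $y^*>\gamma$, we have $\phi_\nu(y_2)>\phi_\nu(y_1)$ whenever $y_2>y_1>y^*$. A suitable $y_2$ therefore exists if and only if $\phi_\nu(y_1)<1-R+\sup J$. Finally, $\sup J=\varphi(0^+)-1$, and $\varphi(0^+)$ is the stated integral by monotone convergence. ∎

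**Example 1 (BSC and Gaussian channel).** For the BSC with crossover probability $\varepsilon<1/2$, $\nu$ is the point mass at $\log\frac{1-\varepsilon}{\varepsilon}$. Then eq. (6) reduces to the cross-entropy formula of [1],
$$\phi_\nu(y)=-h^{-1}(y)\log\varepsilon-(1-h^{-1}(y))\log(1-\varepsilon).$$
For inputs $\pm1$ in Gaussian noise of variance $\sigma^2$, we have $\ell_i=2|y^n_i|/(\sigma^2\ln2)$. Whatever codeword is sent, these are independent copies of $2|1+\sigma N|/(\sigma^2\ln2)$, with $N$ standard normal. So Lemma 2 applies to almost every realization, with $\nu$ equal to this law. It applies equally to atypical realizations that have another limit $\nu\ne\delta_0$.

## V. Binary Linear Codes

We now fix a linear code and seek bounds that hold for all outputs at once. Let $\delta\in(0,1/2)$ solve $h(\delta)=R/2$, and put
$$r=\big\lceil2\sqrt{n\log n}\,\big\rceil,\qquad t=\lceil4r/\delta\rceil .$$
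For $A\subset\mathbb F_2^n$, let $A^{+t}$ be the set of words within Hamming distance $t$ of $A$. For a strictly positive law $p$, let
$$\omega_s(p)=\max\Big\{\log\frac{p(x)}{p(x')}:\ d_H(x,x')\le s\Big\},\qquad A_\theta=\{x:p(x)\ge\theta\}.$$
For a product law, $\omega_s(p)$ is the sum of the $s$ largest reliabilities.

We need three auxiliary statements. The first is Dyer's rounding argument [18], which replaces the level sets of all product laws by a small family. Call a set an *integer ball* if it is a translate of $\{z:\sum_{i:z_i=1}w_i\le n^2\}$ for some $w\in\{0,\dots,n^2+1\}^n$. There are at most $2^n(n^2+2)^n$ integer balls.

**Lemma 3.** *For every nonempty level set $A_\theta$ of a product law, there are integer balls $A'\subset A_\theta\subset A''$ with $|A''|\le(n+1)|A'|$.*

*Proof.* After translation by $\bar x$, the set is $\{z:\sum_{i:z_i=1}\ell_i\le\tau\}$ with $\tau\ge0$. A small increase of $\tau$ does not change it, so assume $\tau>0$. Put $v_i=n^2\ell_i/\tau$. If $v_i\le n^2$, let $w'_i=\lceil v_i\rceil$ and $w''_i=\lfloor v_i\rfloor$. Otherwise let both be $n^2+1$. The corresponding balls satisfy $A'\subset A_\theta\subset A''$.

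A word in $A''\setminus A'$ has $w'$-weight in $(n^2,n^2+n]$, so some coordinate in its support has $w_i'>n$. Setting that coordinate to zero gives a word of $A'$. Each word of $A'$ arises in this way at most $n$ times. ∎

The next lemma is the central step. Its lower bound must fail with probability small enough for a union bound over $n^{3n}$ sets, and passing to $A^{+t}$ is what makes this possible.

**Lemma 4.** *There is $c=c(R)>0$ such that the following holds for all large $n$. Let $\mathcal A$ be a family of at most $n^{3n}$ nonempty subsets of $\mathbb F_2^n$ that is closed under translation. All but a fraction $2^{-cn}$ of the linear $[n,k]$ codes $\mathcal C_n$ satisfy, for every $A\in\mathcal A$,*
$$|\mathcal C_n\cap A|\le2^r(1+\rho|A|), \tag{8}$$
*and, if $\rho|A|\ge2^{-r}$, for every $c_0\in\mathcal C_n$,*
$$\big|(\mathcal C_n\setminus\{c_0\})\cap A^{+t}\big|\ge2^{-3r-2}\rho|A| . \tag{9}$$

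*Proof.* Let $g_1,\dots,g_k$ be independent and uniform in $\mathbb F_2^n$, and let $C_j$ be the span of the first $j$. They are linearly independent except with probability at most $\rho$. Conditioned on their linear independence, $\mathcal C_n=C_k$ is a uniform $[n,k]$ code. Put $k'=k-3r-1$.

*Step 1: the upper count.* Fix $A$ and $j$, and let $a=2^{j-n}|A|$. Given its dimension, $C_j$ is a uniform subspace. It therefore contains $r$ given linearly independent vectors with probability at most $2^{(j-n)r}$. So the expected number of ordered, linearly independent $r$-tuples in $C_j\cap A$ is at most $a^r$.

If $|C_j\cap A|>2^r(1+a)$, such a tuple can be built with more than $2^ra$ choices at each step. By Markov's inequality,
$$P\big(|C_j\cap A|>2^r(1+2^{j-n}|A|)\big)\le2^{-r^2}. \tag{10}$$
We use this for all $A\in\mathcal A$ and $j\in\{k',k\}$. The case $j=k$ gives eq. (8).

A nonzero word is orthogonal to $C_{k'}$ with probability $2^{-k'}$, and at most $2^{nR/2}$ words have weight at most $\delta n$. Thus $C_{k'}^\perp$ has minimum distance greater than $\delta n$, except with probability at most $2^{nR/2-k'}$.

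For Steps 2–4, fix linearly independent $g_1,\dots,g_{k'}$ for which this distance bound holds and none of the events in eq. (10) with $j=k'$ occurs. Also fix $A\in\mathcal A$ with $\rho|A|\ge2^{-r}$.

*Step 2: many cosets are heavy.* On average, a coset of $C_{k'}$ contains
$$a=2^{-3r-1}\rho|A|\ge2^{-4r-1}$$
points of $A$. Since $\mathcal A$ is closed under translation, no coset contains more than $2^r(1+a)\le2^{5r+2}a$ of them. Let $B$ be the union of the cosets that contain at least $a/2$, and let $\sigma=|B|/2^n$. Then $a\le a/2+\sigma2^{5r+2}a$, so $\sigma\ge2^{-5r-3}$.

*Step 3: almost every word is near a heavy coset.* Let $U_0$ be the complement of $B^{+t}$, with density $u_0$. Let $M$ be the Markov operator that resamples one uniformly chosen coordinate. The character indexed by $v$ is an eigenfunction of $M$ with eigenvalue $1-w_H(v)/n$, where $w_H$ is the Hamming weight.

The Fourier transform of $1_B$ is supported on $C_{k'}^\perp$, where the eigenvalues for $v\ne0$ lie in $[0,1-\delta]$. No walk of $t$ steps joins $U_0$ to $B$. With inner products taken under the uniform law, Parseval's identity and the Cauchy–Schwarz inequality give
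$$0=\langle1_{U_0},M^t1_B\rangle\ge u_0\sigma-(1-\delta)^t\sqrt{u_0\sigma}.$$
Therefore $u_0\le2^{-2\delta t}/\sigma\le2^{-3r+3}\le2^{-2r}$.

*Step 4: the next generators cover the rest.* For $1\le i\le3r$, let
$$U_i=U_{i-1}\cap(U_{i-1}+g_{k'+i}),$$
and let $u_i$ be its density. Given the earlier generators, $u_i$ has mean $u_{i-1}^2\le2^{-2r}u_{i-1}$. Say that step $i$ fails if $u_i>2^{-r}u_{i-1}$. Its conditional probability of failing is at most $2^{-r}$. So the probability that $2r$ or more steps fail is at most $2^{3r}2^{-2r^2}\le2^{-r^2}$.

Otherwise at least $r$ steps succeed. Then $u_{3r}\le2^{-r^2}<2^{-n}$, so $U_{3r}$ is empty. Now $U_{3r}$ consists of the $x$ for which $x+\operatorname{span}(g_{k'+1},\dots,g_{k-1})\subset U_0$. Hence every coset of $C_{k-1}$ meets $B^{+t}$.

*Step 5: the lower count.* Given $c_0$, let $\Gamma$ be the coset of $C_{k-1}$ in $C_k$ that does not contain it. By Step 4, there are $x\in\Gamma$ and $e$ of weight at most $t$ with $x+e\in B$. The coset $x+e+C_{k'}$ contains at least $a/2$ points of $A$. Adding $e$ to them gives at least $a/2$ points of $\Gamma\cap A^{+t}$, which is eq. (9).

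The total probability of the excluded events is at most
$$\rho+2^{nR/2-k'}+3n^{3n}2^{-r^2}.$$
This is exponentially small, because $r^2\ge4n\log n$. ∎

The last auxiliary statement expresses $\mu_L$ through level sets. Define
$$V(b)=\rho\sum_x\min\{p(x),b\}=\int_0^b\rho|A_\theta|\,d\theta .$$

**Lemma 5.** *For every code of size $2^k$, every strictly positive law $p$, and every $1\le L\le2^{k-1}$,*
$$\mu_L\le V(b_L)\le4n\,2^{\omega_1(p)}\mu_L .$$

*Proof.* Let $q=Q_L$ and $\bar T=T(q)/(2^n-q)$. This is the average of the $2^n-q$ smallest values of $\min\{p,b_L\}$, so it is at most the average of all of them. Hence $\mu_L\le2^k\bar T\le V(b_L)$.

By the Poincaré inequality on the cube [21, Sec. 2.3], at least $q(2^n-q)/2^n$ edges leave any set of $q$ words. So at least $q(2^n-q)/(n2^n)$ words of rank above $q$ have a neighbor of rank at most $q$. Each has $p\ge2^{-\omega_1}b_L$, whence $qb_L/2^n\le n2^{\omega_1}\bar T$. It follows that
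$$V(b_L)=2^k\,\frac{qb_L+T(q)}{2^n}\le2^k(n2^{\omega_1}+1)\bar T .$$
Since $2^k\bar T\le2\mu_L$, the claim follows. ∎

We can now prove the main result.

**Theorem 1.** *Let $\mathcal P_n$ consist of all product laws of the form (5), together with any prescribed set of at most $n^n$ other strictly positive laws. For all large $n$, all but a fraction $2^{-cn}$ of the linear $[n,k]$ codes have the following properties, simultaneously for every $p\in\mathcal P_n$ and every way of breaking ties.*

1. *For every $2\le L\le2^{k-1}$,*
$$-t-\omega_1(p)\ \le\ \operatorname{logit}\Pi-\operatorname{logit}S_L\ \le\ t+\omega_t(p). \tag{11}$$
2. *The same two bounds hold for $\log\Pi-\log S_1$.*
3. *The second entry satisfies $b_2\ge2^{-\omega_t(p)}\,p_{(2^{n-k})}$.*

*Proof.* Let $\mathcal A$ consist of the integer balls and all translates of nonempty level sets of the prescribed laws. For large $n$,
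$$|\mathcal A|\le2^n(n^2+2)^n+4^nn^n\le n^{3n}.$$
Take any code satisfying the conclusion of Lemma 4, and any $p\in\mathcal P_n$. Put $K=2^{4r}$ and $\theta_*=p_{(2^{n-k})}$.

Apply eq. (8) to $A_\theta$ for a prescribed law, or to the ball $A''$ of Lemma 3 for a product law. In both cases $|\mathcal C_n\cap A_\theta|\le K(1+\rho|A_\theta|)$. Integrating over $0<\theta\le b$ gives
$$\sum_{x\in\mathcal C_n}\min\{p(x),b\}\le K\big(b+V(b)\big). \tag{12}$$
With $b=b_L$, Lemma 5 yields $\sum_{j>L}b_j\le Kb_L+4nK2^{\omega_1}\mu_L$. Consequently,
$$D\le4nK2^{\omega_1}D_L\quad(L\ge2),\qquad b_1+D\le4nK2^{\omega_1}(b_1+D_1). \tag{13}$$

For the other direction, let $0<\theta\le\theta_*$, so that $\rho|A_\theta|\ge1$. Apply eq. (9), with $c_0$ the first list entry, to $A_\theta$ or to the ball $A'$ of Lemma 3. This is allowed because $\rho|A'|\ge1/(n+1)\ge2^{-r}$. We obtain at least $\rho|A_\theta|/K$ codewords other than the first within distance $t$ of $A_\theta$. Each has $p\ge2^{-\omega_t}\theta$. Taking $\theta=\theta_*$ proves the third part, and integrating gives
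$$D=2^{-\omega_t}\int_0^\infty\#\{j\ge2:b_j\ge2^{-\omega_t}\theta\}\,d\theta\ \ge\ 2^{-\omega_t}V(\theta_*)/K .$$

For $\theta>\theta_*$ we have $\rho|A_\theta|<1$, so $V(b)\le b+V(\theta_*)$ for all $b$. By Lemma 5, $\mu_L\le b_L+K2^{\omega_t}D$. Consequently,
$$D_L\le3K2^{\omega_t}D\quad(L\ge2),\qquad b_1+D_1\le3K2^{\omega_t}(b_1+D). \tag{14}$$

Since $t\ge8r$, we have $4nK\le2^t$. The first two parts now follow from eqs. (3), (13) and (14). ∎

**Corollary 2 (The decision function of a fixed linear code).** *Let $\mathcal C_n$ be codes satisfying Theorem 1, and let $p_n\in\mathcal P_n$ be any sequence with $\omega_t(p_n)=o(n)$.*

1. *If $p_n$ and the resulting ranks satisfy the hypotheses of Proposition 2 with $L\ge2$, then*
$$\lim_{n\to\infty}\tfrac1n\operatorname{logit}\Pi=\Delta(y_1,y_2,y_L)=\Delta(y_1,y_2,y_2).$$
2. *If, in addition, $p_n$ is as in Lemma 2, this limit equals*
$$\begin{cases}\phi_\nu(y_2)-\phi_\nu(y_1),&H<1-R,\\ \min\{\phi_\nu(y_2),1-R\}-\phi_\nu(y_1),&H\ge1-R.\end{cases}$$
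3. *With no assumption of a profile, $\log S_L=\log\Pi+o(n)$ uniformly in $1\le L\le2^{k-1}$. In particular, if $S_1$ is exponentially small, then so are $\Pi$ and all of these $S_L$.*

*Proof.* For the first part, combine eq. (11) with the first part of Proposition 2, once for list size $L$ and once for list size 2.

For the second, the third part of Theorem 1 gives $\phi_\nu(y_2)\le\phi_\nu(1-R)$, so $y_2\le\max\{1-R,\gamma\}$. Recall that $\gamma<H$. If $H\ge1-R$, then $y_2\le H$ and $J(y_2)=0$. If $H<1-R$, then $x=\max\{y_2,H\}\le1-R$, and
$$1-R+J(y_2)=1-R-x+\phi_\nu(x)\ge\phi_\nu(y_2).$$

For the third, the case $L=1$ is the second part of Theorem 1. For $L\ge2$, the ratio $\Pi/S_L$ lies between $1$ and $D_L/D$, so eq. (11) applies. ∎

The third part is consistent with [1] and with Corollary 1, which describe what follows if ranks in the rescue region are observed. It says that these codes never produce such ranks when $\omega_t=o(n)$. The second entry remains informative, since it gives the exponent of $1-\Pi$.

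**Example 2 (continued).** For a product law, $\omega_t\le(t\sum_i\ell_i^2)^{1/2}$. So $\omega_t=o(n)$ for all outputs of a fixed BSC, and for all outputs of energy $O(n)$ of a fixed Gaussian channel. For additive noise with memory, the likelihood laws are the $2^n$ translates of the noise law, and these can be taken as the prescribed laws. If the noise is a fixed Markov chain with positive initial and transition probabilities, then $\omega_t=O(t)$. For this channel and the BSC, the error in eq. (11) is $O(\sqrt{n\log n})$ at every received word.

To close the section, we show that the lower bound in eq. (11) is optimal up to a factor of order $\sqrt{\log n}$, and that the upper bound fails without a reliability term.

**Proposition 3.** *There is $c'=c'(R)>0$ such that the following hold for large $n$.*

1. *For a fraction $1-o(1)$ of the linear $[n,k]$ codes, some product law with $\omega_1=\log n$ has $\operatorname{logit}\Pi-\operatorname{logit}S_2\le-c'\sqrt n$.*
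2. *For all but a fraction $2^{-cn}$ of them, some product law has $\operatorname{logit}\Pi-\operatorname{logit}S_2\ge c'n$.*

*Proof.* For the first part, let $m=n-k$ and $d=\lfloor\kappa\sqrt n\rfloor$, with $\kappa>0$ small. We show that almost every code has a $d$-dimensional subcode supported on $m$ coordinates. Let $\mathbf H$ be a uniform $m\times n$ matrix. It has full rank with probability $1-o(1)$, and its kernel is then a uniform $[n,k]$ code.

Independently, choose a uniform set $E$ of $m$ coordinates and $d$ independent uniform words supported in $E$, with span $U$. Call the choice good if every nontrivial combination of these words has weight at least $m/4$. This has probability at least $1-2^de^{-m/8}=1-o(1)$, and it implies $\dim U=d$. Let
$$F=P(\text{good},\ U\subset\ker\mathbf H\mid\mathbf H),$$
so that $\mathbb EF=(1-o(1))2^{-md}$. With an independent copy $(E',U')$,
$$2^{2md}\,\mathbb EF^2=\mathbb E\big[1_{\text{both good}}\,2^{m\dim(U\cap U')}\big].$$

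Fix a good $U$ and a subspace $U_1\subset U$ of dimension $j\ge1$. Its support lies in $E'$ with probability at most $(m/n)^{m/4}$. Given such an $E'$, a union bound over the coefficients that express a basis of $U_1$ shows that $U_1\subset U'$ with probability at most $2^{(d-m)j}$. As $U$ has at most $2^{d^2}$ subspaces,
$$2^{2md}\,\mathbb EF^2\le1+2^{2d^2}(m/n)^{m/4}=1+o(1)$$
for small $\kappa$. Hence $P(F>0)\ge(\mathbb EF)^2/\mathbb EF^2\to1$.

Given such a subcode, supported in $E$, take $\bar x=0$, with $\ell_i=0$ on $E$ and $\ell_i=\log n$ elsewhere. Then $p_{(1)}=\rho(1+1/n)^{-k}\ge\rho/e$ and $D\ge(2^d-1)p_{(1)}$. By Lemma 5, $\mu_2\le\rho$, so $D_2\le(1+e)p_{(1)}$. The first part follows from eq. (3).

For the second part, take a code as in the proof of Theorem 1. We use the Plotkin bound in the following form. A linear code of redundancy at most $s\le n$ and dimension at least $j=\lceil\log n\rceil$ has a $j$-dimensional subcode supported on at most $s+j$ coordinates. Averaging over that subcode gives a nonzero word of weight at most $s/2+O(\log n)$.

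Applied to the dual code, this gives a nonzero dual word whose support $E$ has size at most $k/2+O(\log n)$. Applied to the code shortened on $E$, it gives a nonzero codeword that vanishes on $E$ and has weight $w\le(n-k)/2+O(\log n)$.

Choose $\ell,\epsilon>0$ so small that $\pi=1/(1+2^\ell)$ satisfies
$$\pi(1-R/2)>(1-R)/2+2\epsilon,\qquad(1-R/2)\log(1+2^{-\ell})>1-R .$$
Let $\bar x$ be a unit vector supported in $E$. Let the reliabilities be $\epsilon\ell n$ on $E$ and $\ell$ elsewhere. The second inequality gives $p_{(1)}\le\rho$ for large $n$.

The zero word and the codeword of weight $w$ show that $b_2\ge p_{(1)}2^{-\ell(w+\epsilon n)}$. By the first inequality, a word drawn from $p$ has more than $w+\epsilon n$ ones outside $E$ with probability tending to one. Such a word has rank above $Q_2$. So $T(Q_2)\to1$, and $D_2\ge\rho/2$ for large $n$.

On the other hand, $\bar x$ violates the parity check on $E$. Every codeword $x$ therefore differs from $\bar x$ at some $i\in E$, and then $p(x)=2^{-\epsilon\ell n}p(x+e_i)$, where $e_i$ is the $i$-th unit vector. Apply eq. (12) with $b=p_{(1)}$ to each of the product laws $p(\cdot+e_i)$. As $V\le\rho$, this gives $D\le2nK\rho\,2^{-\epsilon\ell n}$. Hence $\log(D_2/D)\ge\epsilon\ell n-o(n)$. ∎

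## VI. Conclusion

The decision function of [1] was derived for hard decisions and for an average over unstructured codebooks. We have extended it to any sequence of outputs with a profile, at regular ranks, and evaluated it for memoryless soft-decision channels. For unstructured codebooks and lists of at least two, it gives the exponent of the true odds with conditional probability doubly exponentially close to one.

For almost every linear code, the comparison with the true posterior holds at every output covered by Theorem 1. When $\omega_t=o(n)$, one rank gives the exponent of the posterior probability, two ranks give the exponent of its odds, and rescue at the exponential scale does not occur.

Our results are for exact likelihood ordering, and those for linear codes are asymptotic. They leave open whether $\sqrt{n\log n}$ can be lowered to $\sqrt n$, whether similar bounds hold for approximate query orders, and which explicit code families satisfy Theorem 1.

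## References

[1] C. Struss, M. Médard, and K. R. Duffy, "Conditional correctness in list decoding: How a late second codeword can rescue confidence in the first," arXiv:2610.02458, 2026.

[2] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[3] P. Yuan, M. Médard, K. Galligan, and K. R. Duffy, "Soft-output (SO) GRAND and iterative decoding to outperform LDPCs," arXiv:2310.10737.

[4] K. R. Duffy, J. Li, and M. Médard, "Capacity-achieving guessing random additive noise decoding," *IEEE Trans. Inf. Theory*, 2019.

[5] M. M. Christiansen and K. R. Duffy, "Guesswork, large deviations, and Shannon entropy," *IEEE Trans. Inf. Theory*, 2013.

[6] A. Beirami, R. Calderbank, M. M. Christiansen, K. R. Duffy, and M. Médard, "A characterization of guesswork on swiftly tilting curves," *IEEE Trans. Inf. Theory*, 2019.

[7] A. Mariona, K. R. Duffy, and M. Médard, "The linear reliability channel," arXiv:2509.08079, 2025.

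[8] B. Razeghi, "Tail-calibrated soft-output GRAND for finite-memory noise-effect posteriors," arXiv:2608.04068, 2026.

[9] J. Feng, K. R. Duffy, and M. Médard, "Leveraging code structure to improve soft output for GRAND, GCD, OSD, and SCL," arXiv:2503.16677, 2025.

[10] H. Tavakoli, "Guesswork under linear constraints: Exact exponent for coset decoding," arXiv:2607.00205, 2026.

[11] V. M. Blinovskii, "Lower asymptotic bound on the number of linear code words in a sphere of given radius in $\mathbb F_q^n$," *Probl. Inf. Transm.*, 1987.

[12] N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos, "Linear hash functions," *J. ACM*, 1999.

[13] M. Dhar and Z. Dvir, "Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds," arXiv:2204.01665, 2022.

[14] D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch, and J. Ribeiro, "Discrepancy for random linear codes," arXiv:2606.24471, 2026.

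[15] B. Lund, "Two-sided linear hashing and quadratic density bounds for smooth lattice coverings," arXiv:2609.20351, 2026.

[16] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Inf. Transm.*, 1981.

[17] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, 1985.

[18] M. Dyer, "Approximate counting by dynamic programming," in *Proc. ACM STOC*, 2003.

[19] V. Guruswami, R. Li, J. Mosheiff, N. Resch, S. Silas, and M. Wootters, "Bounds for list-decoding and list-recovery of random linear codes," arXiv:2004.13247, 2020.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
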